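# Sharp Dissipativity Thresholds for the Fluctuations of Continuous-Time Stochastic Gradient Descent with Scalar Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantitative central limit theorem (QCLT) of Bourguin, Dhama and Spiliopoulos for stochastic gradient descent in continuous time (SGDCT) assumes that every data value pulls a large parameter inward. We determine how far this hypothesis can be relaxed. We consider scalar contractive diffusion data, a strongly convex objective, a smooth model of at most quadratic growth in the parameter, and the learning rate $C_\alpha/t$. The gradient of the loss may push outward, subject to $\theta\cdot\nabla g\ge-\beta|\theta|^2$. Suppose that $C_\alpha$ times the least curvature at the minimizer exceeds $1/2$. We prove the QCLT when $\beta C_\alpha<1$ for a scalar parameter, and when $\beta C_\alpha<1/2$ for a vector parameter. Both constants are sharp. Above them we construct models and initial conditions, with a late starting time in the vector case, for which the iterates escape with positive probability and the Wasserstein error grows like $t^{\beta C_\alpha+1/2}$. For a scalar parameter with a log-normal initial value, the QCLT can fail at the threshold itself.

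## 1. Introduction

SGDCT fits the drift of a diffusion while that diffusion is being observed [SS17, SS20]. Let the data solve
$$dX_t=f^*(X_t)\,dt+dW_t,\qquad X_t\in\mathbb R, \tag{1.1}$$
with invariant law $\mu$. Given a model $f(x,\theta)$ with $\theta\in\mathbb R^d$, define the residual, the loss and the objective by
$$h=f-f^*,\qquad g=\tfrac12h^2,\qquad \bar g(\theta)=\int g(x,\theta)\,\mu(dx).$$
With $\nabla$ acting on $\theta$, the algorithm is
$$d\theta_t=\alpha_t\nabla f(X_t,\theta_t)\,[dX_t-f(X_t,\theta_t)\,dt]=-\alpha_t\nabla g\,dt+\alpha_t\nabla f\,dW_t. \tag{1.2}$$

Suppose that $\bar g$ is strongly convex with minimizer $\theta^*$, and that $\alpha_t=C_\alpha/t$ with $C_\alpha$ large enough. Sirignano and Spiliopoulos [SS20] proved that $\mathsf F_t=\sqrt t(\theta_t-\theta^*)$ is asymptotically normal. For $d=1$, Bourguin, Dhama and Spiliopoulos [BDS26] obtained a Wasserstein rate, which is at best $t^{-1/4}\log t$. Both works require, for some $\gamma>0$,
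$$\theta\cdot\nabla g(x,\theta)\ge\gamma|\theta|^2\qquad\text{for all }x\text{ and all large }|\theta|. \tag{1.3}$$
This restricts every individual data value, and it already fails for the Ornstein–Uhlenbeck (OU) model of [BDS26, Example 4.2]. The learning rate vanishes and the data mix exponentially fast, so one might expect convexity of $\bar g$ to make (1.3) unnecessary.

Our goal is to find how much of (1.3) is needed. It turns out that $\gamma$ may be negative, but only down to a level that depends on the dimension. Write $\gamma=-\beta$ and $b=\beta C_\alpha$. Under the hypotheses of Section 2, the outcome is as follows.

| Parameter | QCLT holds for every model | QCLT fails for some model and initialization |
|---|---|---|
| $d=1$ | $b<1$ | $b\ge1$ |
| $d\ge2$ | $b<1/2$ | $b>1/2$ |

The paper makes three contributions. First, below the thresholds we prove moment bounds of the optimal order and a QCLT (Theorem 2.4). Second, for $d=1$ and each $\beta>0$, we build one well-specified model with objective exactly $\theta^2/2$ that defeats the QCLT whenever $C_\alpha\ge1/\beta$ (Theorem 2.5). Third, we find a different instability in dimension $d\ge2$, which operates even in the range $1/2<b<1$ where every scalar model is stable (Theorem 2.6).

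The two constants have different origins. Condition (1.3) alone gives $|\theta_t|\lesssim t^b$, so a scalar parameter climbs at speed at most of order $t^{b-1}$. When this speed vanishes, the data explore their range at every level, and nonnegativity of the loss forbids a sustained ascent. When it grows, barriers can hold the parameter in place during the short periods in which the data pull inward. For a vector parameter the relevant quantity is $\alpha_t|\theta_t|^2\lesssim t^{2b-1}$. When it is large, near-record values of the data can keep turning $\theta_t$ toward directions in which the typical loss decreases outward.

We next describe the closest earlier work. In discrete time, Borkar, Chen, Devraj, Kontoyiannis and Meyn [BC+21] prove almost sure convergence under Markov noise for updates that are Lipschitz in the parameter, given stability and drift conditions. They also give a linear example whose iterates converge while their second moment diverges. Other failures of moment bounds, for linear recursions with constant steps, appear in [DM+21, LW26]. The updates allowed in [BDS26] need not be Lipschitz, and above our thresholds the paths themselves can diverge. Zhang and Xie [ZX26] obtain the rate $n^{-1/2}$ for sufficiently large harmonic steps, assuming Lipschitz updates, uniformly ergodic noise and a moment bound on the iterates. Their examples also exhibit the other two orders in (2.1) below. Our contribution is the range in which these rates hold.

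Several tools are borrowed. We use perturbed test functions [Ku84], the freezing of the parameter over a mixing time [SY19], and the Malliavin–Stein method [NPR10] in the divergence form used in [HNV20]. The scalar example draws on the idea of fluctuation-driven ratchets [Ma93, AB94].

Section 2 states the results, and Section 3 derives them from four propositions. Section 4 gives two examples. Sections 5 and 6 prove the moment bounds, and Sections 7 and 8 construct the counterexamples. Section 9 contains auxiliary results.

**Notation and conventions.** The constants $K,c>0$ do not depend on $t$ and may change between lines. We write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm, $d_W$ for the 1-Wasserstein distance, and $\langle\theta\rangle=(1+|\theta|^2)^{1/2}$. A bar denotes the $\mu$-average in $x$, and $\mathscr L=\frac12\partial_x^2+f^*\partial_x$. Events indexed by $t$ are *overwhelmingly likely* if their complements have probability $O(t^{-k})$ for every $k$. We fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Symbols introduced in Sections 5–8 are local to their section.

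## 2. Problem Statement, Assumptions and Main Results

As in [BDS26, Remark 2.9], the noise intensity is $1$. We run (1.1)–(1.2) for $t\ge t_0>0$ with $\alpha_t=C_\alpha/t$. This is the schedule $C_\alpha/(C_0+t)$ after shifting time by $t_0=C_0$.

**Assumption 2.1 (Data and initial law).** The function $f^*$ is $C^1$, and $f^*_x$ has polynomial growth and satisfies $f_x^*\le-C^*<0$. The pair $(X_{t_0},\theta_{t_0})$ has moments of all orders and is independent of the subsequent increments of $W$.

**Assumption 2.2 (Growth and convexity).** For $0\le i\le3$, the derivative $\nabla^if$ is continuous and
$$|\nabla^if(x,\theta)|\le K\big(1+|x|^q+|\theta|^{\max(2-i,0)}\big).$$
The derivatives $f_x$ and $\nabla f_x$ are continuous with polynomial growth. Moreover $\nabla^2\bar g\succeq C_{\bar g}I$ for some $C_{\bar g}>0$.

These are the ergodicity, growth and convexity conditions of [BDS26, Assumptions 2.1 and 2.4]. We have made explicit the polynomial bounds on $x$-derivatives, which are used in the proofs there. The next assumption replaces (1.3).

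**Assumption 2.3 (Outward drift).** There are $\beta\ge0$ and $R\ge1$ such that $\theta\cdot\nabla g(x,\theta)\ge-\beta|\theta|^2$ for all $x$ and all $|\theta|\ge R$.

Set
$$b=\beta C_\alpha,\qquad b_1=1,\qquad b_d=\tfrac12\quad(d\ge2).$$
Choose orthonormal coordinates in which $A=C_\alpha\nabla^2\bar g(\theta^*)$ is diagonal with entries $\lambda_i$, and let $\lambda=\min_i\lambda_i$. Let $\Psi$ solve $\mathscr L\Psi=\nabla\bar g-\nabla g$ as in Section 9.2, and put $\phi=\nabla f-\Psi_x$ and $\phi^*=\phi(\cdot,\theta^*)$. For $\lambda>1/2$, let $N\sim\mathscr N(0,\bar\Sigma)$ and define
$$\bar\Sigma_{ij}=\frac{C_\alpha^2\,\overline{\phi_i^*\phi_j^*}}{\lambda_i+\lambda_j-1},\qquad
\rho_\lambda(t)=\begin{cases}t^{-1/2},&\lambda>1,\\ t^{-1/2}\log t,&\lambda=1,\\ t^{1/2-\lambda},&\frac12<\lambda<1.\end{cases} \tag{2.1}$$

**Theorem 2.4 (QCLT below the threshold).** Let Assumptions 2.1–2.3 hold, with $b<b_d$ and $\lambda>1/2$. Then, for every $p<\infty$ and all large $t$,
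$$\|\theta_t-\theta^*\|_p\le K_pt^{-1/2},\qquad d_W(\mathsf F_t,N)\le K\rho_\lambda(t).$$

**Theorem 2.5 (Sharpness for a scalar parameter).** Let $d=1$, $f^*(x)=-x$ and $\beta>0$. There is a smooth model satisfying Assumptions 2.2 and 2.3 with
$$f(\cdot,0)=f^*,\qquad \bar g(\theta)=\theta^2/2,$$
such that the following statements hold for $X_{t_0}=0$, every $t_0>0$ and every $C_\alpha>1/2$.

1. Let $b>1$, and let $\theta_{t_0}$ be a sufficiently large constant or any nondegenerate Gaussian variable. Then $\theta_t/t^b$ has a positive limit with positive probability, and $d_W(\mathsf F_t,N)\asymp t^{b+1/2}$.
2. Let $b=1$, and let $\log\theta_{t_0}$ be standard normal. Then $\mathbb P(\theta_t\ge t)\ge e^{-K(\log\log t)^2}$ for large $t$, and $d_W(\mathsf F_t,N)=t^{3/2-o(1)}$.

**Theorem 2.6 (Sharpness for a vector parameter).** Let $d\ge2$, $f^*(x)=-x$, $C_\alpha>1/2$ and $b=\beta C_\alpha>1/2$. There is a smooth, misspecified model satisfying Assumptions 2.2 and 2.3, with $C_{\bar g}=1$ and $\bar\Sigma\succ0$, that has the following property. For every sufficiently large $t_0$, with $X_{t_0}\sim\mu$ and a suitable deterministic $\theta_{t_0}$, the ratio $|\theta_t|/t^b$ has a positive limit with probability at least $1/2$, and $d_W(\mathsf F_t,N)\asymp t^{b+1/2}$.

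**Remark 2.7 (Comments on the hypotheses).** Condition (1.3) with $\gamma>0$ implies Assumption 2.3 with $\beta=0$. Theorem 2.4 does not need the bound on $K^*_{g_{\theta\theta}}$ in [BDS26, Assumption 2.7], and it weakens $C_\alpha C_{\bar g}>1/2$ to $\lambda>1/2$. By Lemma 9.1, no model with a given $b>0$ has an error of larger order than $t^{b+1/2}$.

**Remark 2.8 (Comments on the boundary cases).** We do not decide the case $d\ge2$, $b=1/2$. Nor do we decide the case $d=1$, $b=1$ for deterministic initial values.

## 3. Proofs of the Main Results: Theorems 2.4–2.6

The threshold enters Theorem 2.4 only through the estimate
$$\|\theta_t\|_p\le K_{p,\varepsilon}\,t^\varepsilon\qquad\text{for all }p<\infty,\ \varepsilon>0. \tag{3.1}$$
Propositions 5.1 and 6.1 establish it. Propositions 7.1 and 8.1 supply the escape estimates behind Theorems 2.5 and 2.6.

**Proof of Theorem 2.4.** Increasing $\beta$ slightly, we may assume that $0<b<b_d$, so that (3.1) holds. Let $\mathsf P_t$ stand for any adapted process bounded by $K(1+|X_t|+|\theta_t|)^K$.

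*Step 1: moments.* Put $Y_t=\theta_t-\theta^*-\alpha_t\Psi(X_t,\theta_t)$. Itô's formula gives
$$dY_t=-\alpha_t\nabla\bar g(\theta^*+Y_t)\,dt+\alpha_t\phi(X_t,\theta_t)\,dW_t+t^{-2}(\mathsf P_t\,dt+\mathsf P_t\,dW_t). \tag{3.2}$$
Hence $y=\mathbb E|Y_t|^{2m}$ satisfies, with $\lambda_0=C_\alpha C_{\bar g}$,
$$y'\le-2m\lambda_0y/t+t^{-2}\,\mathbb E\big[|Y_t|^{2m-2}|\mathsf P_t|\big].$$
By (3.1) the last term is $O(t^{-3/2})$. Thus $Y_t$, and then $\theta_t$ and $\mathsf P_t$, are bounded in every $L^p$. The inequalities of Hölder and Young now give $y'\le-m\lambda_0y/t+Kt^{-1-m}$. Consequently $\|Y_t\|_p\le K_pt^{-a}$ for all $p$, with $a=\min(\lambda_0,1)/3$.

Linearizing (3.2) at $\theta^*$ yields
$$\begin{aligned}Y_t={}&(t_0/t)^AY_{t_0}+\int_{t_0}^t(s/t)^A\big[\alpha_s\phi(X_s,\theta_s)+s^{-2}\mathsf P_s\big]dW_s\\&+\int_{t_0}^t(s/t)^A\big(s^{-2}+s^{-1}|Y_s|^2\big)\mathsf P_s\,ds.\end{aligned} \tag{3.3}$$
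Since $\lambda>1/2$, this identity and the Burkholder–Davis–Gundy (BDG) inequality improve any exponent $a$ valid for all $p$ to $\min(2a,1/2)$. Finitely many repetitions prove the moment bound.

*Step 2: linearization.* Define $G$ by
$$G_i=\int_{t_0}^tk_i(s)\phi_i^*(X_s)\,dW_s,\qquad k_i(s)=C_\alpha t^{1/2-\lambda_i}s^{\lambda_i-1}.$$
Step 1 gives $\|\phi(X_s,\theta_s)-\phi^*(X_s)\|_2\le Ks^{-1/2}$. Therefore (3.3) implies
$$\|\mathsf F_t-G\|_2\le Kt^{-1/2}+Kt^{1/2-\lambda}\Big[1+\int_{t_0}^ts^{\lambda-2}ds+\Big(\int_{t_0}^ts^{2\lambda-3}ds\Big)^{1/2}\Big]\le K\rho_\lambda(t).$$

*Step 3: normal approximation.* Note that $\int_{t_0}^t k_i^2\le K$ and $\max_{[t_0,t]}k_i\le K\rho_\lambda(t)$. By (9.2), it suffices to compare $\bar\Sigma_{ij}$ with
$$\langle DG_i,k_j\phi_j^*(X)\rangle=\int_{t_0}^tk_ik_j\,(\phi_i^*\phi_j^*)(X_s)\,ds+\int_{t_0}^tk_i\,(\phi_i^*)'(X_s)\,J_s\,dW_s,$$
where $J_s=\int_{t_0}^sk_j(u)\phi_j^*(X_u)D_uX_s\,du$. By (9.1), $\|J_s\|_4\le K\rho_\lambda(t)$. The stochastic integral is therefore $O(\rho_\lambda(t))$ in $L^2$.

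For the first integral, solve $\mathscr Lu=\phi_i^*\phi_j^*-\overline{\phi_i^*\phi_j^*}$ and apply Itô's formula to $k_ik_j\,u(X_s)$. The weight $k_ik_j$ is monotone, so the boundary and finite-variation terms are $O(\rho_\lambda^2)$ in $L^2$. The martingale term is $O(\rho_\lambda)$. Finally,
$$\overline{\phi_i^*\phi_j^*}\int_{t_0}^tk_ik_j\,ds=\bar\Sigma_{ij}+O(t^{1-2\lambda}).$$
Thus $d_W(G,N)\le K\rho_\lambda(t)$. ∎

**Proof of Theorems 2.5 and 2.6.** Take the models of Lemmas 7.2 and 8.2. Lemma 9.1 and the test function $|\cdot|$ give
$$\sqrt t\,\mathbb E|\theta_t|-\mathbb E|N|\le d_W(\mathsf F_t,N)\le Kt^{b+1/2}. \tag{3.4}$$
Theorem 2.5(1) follows from Proposition 7.1(1), conditioning on $\theta_{t_0}$, and Fatou's lemma. Theorem 2.6 follows in the same way from Proposition 8.1.

For $b=1$, let $L_t=(\log t)^{1/\nu}$, with $\nu$ as in Proposition 7.1(2). For large $t$, every initial value in $[L_t,2L_t]$ gives $\theta_t\ge t$ with probability at least $1/2$. The log-normal mass of this interval is at least $e^{-K(\log\log t)^2}$. Now (3.4) proves Theorem 2.5(2). ∎

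## 4. Examples

**Example 4.1 (The OU model).** Let $f(x,\theta)=-\theta x$ and $f^*(x)=-\theta^*x$, with $\theta^*>0$. Then $\theta g_\theta=x^2\theta(\theta-\theta^*)$. This vanishes at $x=0$, so (1.3) fails for every $\gamma>0$. Assumption 2.3 holds with $\beta=0$, and Theorem 2.4 applies whenever $\lambda=C_\alpha/(2\theta^*)>1/2$.

**Example 4.2 (The rate is attained).** This is a continuous-time counterpart of the bias examples in [ZX26]. Let $f^*(x)=-x$ and
$$g(\theta)=\tfrac12\theta^2+\tfrac14(\theta-\sin\theta),\qquad f(x,\theta)=-x+\theta\sqrt{2g(\theta)/\theta^2}.$$
The assumptions hold with $\beta=0$, $\theta^*=0$, $\phi^*=1$ and $\lambda=C_\alpha$. For $\theta_{t_0}=-1$, taking expectations in (1.2) gives
$$-\mathbb E\theta_t=(t_0/t)^\lambda+\frac\lambda4\int_{t_0}^t(s/t)^\lambda\,\mathbb E(1-\cos\theta_s)\,\frac{ds}s.$$
When $\lambda>1/2$, Theorem 2.4 and Fatou's lemma show that $\liminf s\,\mathbb E(1-\cos\theta_s)>0$. Hence $d_W(\mathsf F_t,N)\ge|\mathbb E\mathsf F_t|\ge c\rho_\lambda(t)$ for large $t$.

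## 5. Moment Bounds for a Scalar Parameter

We estimate the time needed to cross each short interval of parameter values, and then add up these times. Convexity of $\bar g$ plays no role here.

**Proposition 5.1.** Under Assumptions 2.1–2.3, if $d=1$ and $0<b<1$, then (3.1) holds.

*Proof.* For $\theta\ge R$, define $H=(\theta^2+h^2/\beta)^{1/2}$. Then $\beta HH_\theta=\beta\theta+g_\theta\ge0$, and $H$ is the length of the vector $(\theta,h/\sqrt\beta)$. Hence
$$H\ge\theta,\qquad H_\theta\ge0,\qquad H_{\theta\theta}\ge-|f_{\theta\theta}|/\sqrt\beta,\qquad -g_\theta\le\beta\theta(1-H_\theta). \tag{5.1}$$
Let $M_s=\int_{t_0}^s\mathbf 1_{\{\theta_u\ge R\}}\alpha_u\theta_u^{-1}f_\theta\,dW_u$, whose integrand is bounded by $K(1+|X_u|^q)/u$. While $\theta_s>R$, Itô's formula gives
$$d\log\theta_s\le b\big(1-H_\theta(X_s,\theta_s)\big)\frac{ds}s+dM_s. \tag{5.2}$$

Fix $\varepsilon\in(0,1)$ and $\eta=\varepsilon/20$. Choose a compact interval $J$ with $\mu(J)\ge1-\eta$. By (5.1) there is $\delta\in(0,1)$ such that
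$$H_\theta(x,\theta)\ge\mathbf 1_J(x)H_\theta(x,a)-\eta\qquad\text{whenever }R\le a\le\theta\le a+\delta. \tag{5.3}$$

*Step 1: a good event.* For large $t$, put $L=t^\varepsilon$ and $T=L^{(1-b)/4}$. Consider the windows $I_j=[jT,(j+1)T]$ that meet $[L,t]$, and let $w_j=\log(1+1/j)$. With overwhelming probability, all of the following hold.

1. $|\theta_s|\le T^2s^b$ for every $s\ge t_0$.
2. For every window and every Borel function $\varphi\ge0$,
$$\int_{I_j}\varphi(X_s)\frac{ds}s\ge(1-\eta)w_j\int_J\varphi\,d\mu.$$
3. The oscillation of $M$ on each $I_j$ is at most $\eta bw_j$.

The first property follows from Lemma 9.1. By Lemma 9.2 and the BDG inequality respectively, the other two fail on a given window with probability $O(T^{-p/2})$ for every $p$. Here we use that $j\ge L/T-1\to\infty$ and that the density of $\mu$ is bounded below on $J$. There are at most $t$ windows, so a union bound applies.

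By the first property, $\theta_s\ge L$ forces $s\ge L$, and then $s\ge T^2\theta_s$.

*Step 2: crossing times.* Suppose that $\theta_t>L^3+1$ on the good event. For every $a\in[L,L^3]$, there is then a time interval in $[L,t]$ during which $\theta$ moves from $a$ to $a+\delta$ without leaving $[a,a+\delta]$. Each window meeting this interval has $w_j\le2/(aT)$. Let $S(a)$ be the sum of $w_j$ over the windows contained in it, and set
$$Q(a)=\int_JH(x,a)\,\mu(dx),\qquad v(a)=1+2\eta-(1-\eta)Q'(a).$$
We integrate (5.2) over the crossing. On complete windows we use (5.3), and on the at most two incomplete windows we use $H_\theta\ge0$. This gives
$$\log(1+\delta/a)\le bS(a)v(a)+5/(aT).$$
Thus, for large $t$, we have $v(a)>0$ and $S(a)\ge\delta/(2av(a))$. On the other hand,
$$S(a)\le\int_L^t\mathbf 1_{\{a\le\theta_s\le a+\delta\}}\frac{ds}s.$$
Integration in $a$ yields
$$\int_{L^2}^{L^3}\frac{da}{a\,v(a)}\le2\log t. \tag{5.4}$$

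*Step 3: the average speed is small.* Since $v>0$, we have $Q'\le2$ on $[L,L^3]$. Together with $Q(L)\le KL^2$, this gives $Q(L^2)\le KL^2$. Also $Q(a)\ge(1-\eta)a$ by (5.1). Integrating by parts,
$$\int_{L^2}^{L^3}\frac{Q'(a)}a\,da\ge-K+\int_{L^2}^{L^3}\frac{Q(a)}{a^2}\,da\ge(1-\eta)\log L-K.$$
Hence $\int_{L^2}^{L^3}v(a)\,da/a\le5\eta\log L$ for large $t$. The Cauchy–Schwarz inequality and (5.4) now give
$$(\log L)^2\le10\eta\log L\,\log t.$$
This says that $\varepsilon\le10\eta$, a contradiction.

The same argument applies to $-\theta$. So $|\theta_t|\le t^{3\varepsilon}+1$ with overwhelming probability. By Lemma 9.1 and the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$ to every moment. ∎

## 6. Moment Bounds for a Vector Parameter

**Proposition 6.1.** Under Assumptions 2.1–2.3, if $0<b<1/2$, then (3.1) holds in every dimension.

Write $r=\langle\theta\rangle$ and $H=(r^2+h^2)^{1/2}$. Choose $\Lambda=\Lambda(x)\ge1$ of polynomial growth such that $|\nabla^ih|\le\Lambda r^{2-i}$ for $i=0,1,2$. The proof rests on the following lemma, which turns the one-sided Assumption 2.3 into a two-sided estimate. It is in the spirit of Glaeser's inequality for nonnegative functions.

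**Lemma 6.2.** Under Assumptions 2.1–2.3, $|\theta\cdot\nabla h|\,|\nabla h|\le K\Lambda^2rH$.

*Proof.* Fix $x$ and let $\nu=|\nabla h(x,\theta)|$. The claim is immediate if $|\theta|\le2R$ or $\nu^2\le300\Lambda^2H$. Otherwise set
$$\theta_\pm=\theta\pm3H\nabla h/\nu^2,\qquad \ell=|\theta_\pm-\theta|=3H/\nu.$$
Since $H\le2\Lambda r^2$, we have $\ell\le r/4\le|\theta|/2$ and $\Lambda\ell^2\le H$. Taylor's formula therefore gives $\pm h(x,\theta_\pm)\ge H$. Assumption 2.3 at the two points $\theta_\pm$ then yields
$$\pm\,\theta_\pm\cdot\nabla h(x,\theta_\pm)\ge-4\beta r^2/H\ge-4\beta r.$$
Between these points, the gradient of $\theta\cdot\nabla h$ is bounded by $K\Lambda r$. Hence $|\theta\cdot\nabla h|\le4\beta r+K\Lambda r\ell$. Multiply by $\nu$, and use $\nu\le\Lambda H$ and $\nu\ell=3H$. ∎

**Proof of Proposition 6.1.** Fix $k\ge0$ and let
$$\mathsf G(x,\theta)=r^k(\theta\cdot\nabla g-c_0H^2),\qquad c_0=\tfrac14\min(1,C_{\bar g}).$$
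Strong convexity gives $\theta\cdot\nabla\bar g\ge\bar g(\theta)-\bar g(0)+\frac12C_{\bar g}|\theta|^2$, while $\overline{H^2}=r^2+2\bar g$. Using this for the first bound below and Lemma 6.2 for the second, we get
$$\bar{\mathsf G}\ge-K,\qquad |\nabla\mathsf G|\le K\Lambda^2r^{k+1}H. \tag{6.1}$$

Let $\varepsilon=(1-2b)/7$ and $t'=t-\log^2t$. Write $r_s$ and $H_s$ for the values along the process. By Lemma 9.1 and the BDG inequality, with overwhelming probability we have, for all $s\in[t',t]$,
$$\Lambda(X_s)\le t^\varepsilon,\qquad r_s\le t^{b+\varepsilon},\qquad \Big|\int_{t'}^s\alpha_u\nabla f\,dW_u\Big|\le t^{b-1+\varepsilon}.$$
On this event $\alpha_s|\nabla g|\le Kt^{-3\varepsilon}r_s$. The oscillation of $\theta$ on $[t',t]$ is thus $o(\sup_{[t',t]}r_s)$. In particular, $r$ is comparable to $r_t$ along the path and along the segment joining $\theta_{t'}$ to $\theta_t$. Using $|\nabla g|\le\Lambda rH$ and $H\ge1$, we obtain
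$$r_t|\theta_t-\theta_{t'}|\le Kt^{-4\varepsilon}\int_{t'}^tH_s\,ds.$$
Since $|\nabla H|\le K\Lambda r$, we have $H(X_t,\cdot)\le H_t+\int_{t'}^tH_s\,ds$ on that segment, for large $t$. By (6.1) and the Cauchy–Schwarz inequality,
$$|\mathsf G(X_t,\theta_t)-\mathsf G(X_t,\theta_{t'})|\le t^{-\varepsilon}\Big(r_t^kH_t^2+\int_{t'}^tr_s^kH_s^2\,ds\Big). \tag{6.2}$$
The exceptional event contributes $O(1)$ to the expectation of the left side, by Lemma 9.1.

Next, start a second solution of (1.1) at time $t'$ from an independent sample of $\mu$, and drive it by the same noise. It is independent of $\theta_{t'}$, and its distance to $X$ contracts by the factor $e^{-C^*\log^2t}$ by time $t$. As $\mathsf G_x$ has polynomial growth,
$$\mathbb E\mathsf G(X_t,\theta_{t'})=\mathbb E\bar{\mathsf G}(\theta_{t'})+o(1)\ge-K.$$
With $\mathcal E(s)=\mathbb E[r_s^kH_s^2]$, estimate (6.2) therefore gives
$$\mathbb E\big[r_t^k\,\theta_t\cdot\nabla g(X_t,\theta_t)\big]\ge(c_0-t^{-\varepsilon})\mathcal E(t)-t^{-\varepsilon}\int_{t'}^t\mathcal E(s)\,ds-K.$$
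Apply Itô's formula to $r_t^{k+2}$. The second-order term has expectation at most $Kt^{-2}\mathcal E(t)$, so for large $t$,
$$\frac d{dt}\mathbb Er_t^{k+2}\le-\frac ct\mathcal E(t)+Kt^{-1-\varepsilon}\int_{t'}^t\mathcal E(s)\,ds+\frac Kt.$$
Integrate from a large fixed time. By Fubini's theorem, the middle term gives $\mathcal E(s)$ a weight at most $Ks^{-1-\varepsilon}\log^2s$. The first term absorbs it, up to an additive constant. Thus $\mathbb Er_t^{k+2}\le K\log t$ for large $t$, and $k$ was arbitrary. ∎

## 7. Escape of a Scalar Parameter in the Cases $b=1$ and $b>1$

In this section $f^*(x)=-x$, and $\Phi$ is the distribution function of $\mu$. We first construct the model and then prove the following estimate for it.

**Proposition 7.1.** For the model of Lemma 7.2, let $X_{t_0}=0$ and $\theta_{t_0}=L$.

1. If $b>1$, the probability that $\theta_t/t^b$ has a limit in $(0,\infty)$ tends to $1$ as $L\to\infty$.
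2. If $b=1$, there are $\kappa,\nu>0$ such that the probability that $\theta_t\ge t$ throughout $[L^\kappa,\exp(L^\nu)]$ tends to $1$ as $L\to\infty$.

We write $\tilde O(\theta^j)$ for a quantity bounded by $K\theta^j\log^K\theta$ for large $\theta$, uniformly in $x$.

### 7.1. Construction of the model

Choose a smooth $\mathsf p\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\mathsf p(v+j)=1$. Choose a smooth 1-periodic $\mathsf s\ge0$ with mean $1$ that vanishes on $[1/2,1]$. For large $\theta$ and $k\in\mathbb Z$, put
$$n=\log^2\theta,\qquad \zeta=\theta/n,\qquad v_k=n(\Phi(x)+k-n),\qquad z_k=\zeta-v_k,$$
$$\tilde w(x,\theta)=n\sum_k\mathsf p(v_k)\mathsf s(z_k).$$
The factor $\mathsf p$ selects a small set of data values that moves slowly with $\theta$. The zeros of $\mathsf s$ will be the barriers. Since $\Phi$ is uniformly distributed under $\mu$,
$$\int\tilde w\,d\mu=\int_{\mathbb R}\mathsf p(v)\mathsf s(\zeta-v)\,dv=1.$$
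For a large constant $R_0$, define
$$w=1+\chi(\theta/R_0)(\tilde w-1),\qquad g(x,\theta)=\int_0^\theta u\,[(1+\beta)w(x,u)-\beta]\,du. \tag{7.1}$$

**Lemma 7.2.** If $R_0$ is large, then $f=-x+\theta\sqrt{2g/\theta^2}$ is a smooth model with loss $g$. It satisfies Assumptions 2.2 and 2.3, with $f(\cdot,0)=f^*$ and $\bar g=\theta^2/2$.

*Proof.* Since $w\ge0$ and $\bar w=1$, we have $\theta g_\theta\ge-\beta\theta^2$ and $\bar g=\theta^2/2$. For $\theta\le R_0$ the model is $-x+\theta$. It remains to check positivity of $g$ and the derivative bounds.

Where $|v_k|\le2$, direct differentiation gives
$$\partial_\theta v_k=-nn'(1+O(n^{-2})),\qquad \partial_\theta^jv_k=\tilde O(\theta^{-j}). \tag{7.2}$$
Also $\zeta'\sim1/n$ and $\zeta''=\tilde O(\theta^{-1})$. Hence $w=O(n)$, while $w_\theta$ and $w_{\theta\theta}$ are bounded.

We claim that, for a fixed large $u_0$ and uniformly in $x$,
$$\int_{u_0}^\theta u\,(\tilde w(x,u)-1)\,du=O(\theta^2/\log\theta). \tag{7.3}$$
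Let $w^0=n\sum_k\mathsf p(v_k)$, and let $\mathsf S_0$ be a periodic primitive of $\mathsf s-1$. Then
$$\partial_\theta\Big[\frac{\theta n}{\zeta'}\sum_k\mathsf p(v_k)\mathsf S_0(z_k)\Big]=\theta(\tilde w-w^0)+\tilde O(1).$$
So $\tilde w-w^0$ contributes $\tilde O(\theta)$ to (7.3). Next, the function $\Gamma=\sum_{k\ge0}\int_{v_k}^\infty\mathsf p$ satisfies $\Gamma=n+O(1)$. By (7.2),
$$\theta(w^0-1)=\frac{\theta^2}{2\log\theta}\,\partial_\theta(\Gamma-n)+O(\theta/n).$$
An integration by parts proves (7.3).

Since $\chi$ is monotone, (7.3) gives $|g-\theta^2/2|\le K\theta^2/\log\theta$ for $\theta\ge R_0$, with $K$ independent of $R_0$. Thus $h=\sqrt{2g}\asymp\theta$ there, once $R_0$ is large. The identities
$$hh_\theta=g_\theta,\qquad hh_{\theta\theta}=g_{\theta\theta}-h_\theta^2,\qquad hh_{\theta\theta\theta}=g_{\theta\theta\theta}-3h_\theta h_{\theta\theta}$$
show that $h_\theta=O(n)$ and that $h_{\theta\theta}$ and $h_{\theta\theta\theta}$ are bounded. Differentiation in $x$ introduces only powers of $n$. ∎

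### 7.2. Proof of Proposition 7.1

Let $U_t=\log(\theta_t/t^b)$. While $\theta_t\ge2R_0$,
$$dU_t=-(1+\beta)\alpha_tw\,dt+\tilde O(\theta_t^{-1})\,dt+\tilde O(\theta_t^{-1})\,dW_t.$$
Although $\bar w=1$, we will see that $w$ is small on average along the trajectory.

*Step 1: two correctors.* Choose a smooth 1-periodic $\mathsf S$ with $\mathsf S'=1$ on $[0,1/2]$. Choose a smooth $\mathsf c$ with values in $[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Set
$$V=\frac1{\theta\zeta'}\sum_k\mathsf c(v_k)\mathsf S(z_k),\qquad \xi=\sum_k\mathsf c(v_k)\mathsf S'(z_k),\qquad \omega=\sum_k\mathsf c(v_k).$$
At most one $k$ contributes at each point. With $K_0=\|\mathsf S'\|_\infty$, it follows that
$$\xi w=w,\qquad |\xi|\le K_0\omega,\qquad 0\le\omega\le1,\qquad \bar\omega\le4/n.$$
By (7.2), $\theta V_\theta=\xi+\tilde O(\theta^{-1})$. The functions $V$, $V_x$, $\mathscr LV$, $V_{x\theta}$ and $V_{\theta\theta}$ are all $\tilde O(\theta^{-1})$, because $\Phi'$ and $\mathscr L\Phi$ are bounded. The drift of $V_t=V(X_t,\theta_t)$ is therefore $\alpha_t(\beta\xi-(1+\beta)w)+\tilde O(\theta_t^{-1})$. Subtracting, we obtain
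$$d(U_t-V_t)=-\frac bt\,\xi\,dt+\tilde O(\theta_t^{-1})\,dt+\tilde O(\theta_t^{-1})\,dW_t. \tag{7.4}$$

The function $\omega$ has no fast oscillation in $\theta$. Solve $\mathscr L\Upsilon=\omega-\bar\omega$ with $\Upsilon(0,\theta)=0$. By Section 9.2 and (7.2), $|\Upsilon|\le K|x|$ and $\partial_\theta^j\Upsilon_x=\tilde O(\theta^{-j})$ for $j\le2$. Hence
$$d\Big(\frac{\Upsilon(X_t,\theta_t)}t\Big)=\frac{\omega-\bar\omega}t\,dt+(1+|X_t|)\Big(\frac{\tilde O(1)}{t^2}\,dt+\frac{\tilde O(1)}t\,dW_t\Big). \tag{7.5}$$

*Step 2: the initial period.* Put $\kappa=1/(8b(1+K_0))$ and $T=L^\kappa$. Stop the process at $T$, or earlier if $\theta$ leaves $[L^{3/4},L^{5/4}]$. Up to that time, $V$ and the integrated error terms in (7.4) tend to zero uniformly, in probability, as $L\to\infty$. Therefore
$$|\log(\theta_t/L)|\le b(1+K_0)\log(T/t_0)+o_{\mathbb P}(1)\le\tfrac18\log L+K+o_{\mathbb P}(1).$$
So $\theta_T\in[L^{3/4},L^{5/4}]$ with probability tending to $1$. We continue on this event.

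*Step 3: the escape.* Let $\tau=\inf\{t\ge T:|U_t-U_T|\ge1\}$. On $[T,\tau]$, for large $L$,
$$\theta_t\ge\sqrt L\,t\,(t/T)^{b-1}\ge t,\qquad \log\theta_t\le K\log t.$$
All the logarithmic factors above are thus at most $K\log^Mt$, for a fixed $M$. Moreover,
$$\int_T^\tau\bar\omega\,\frac{dt}t\le\int_T^\infty\frac{4\,dt}{t\log^2t}=\frac4{\log T},$$
and $\sup_{t\ge T}|X_t|/t\to0$ almost surely. By (7.5) and Doob's inequality, $\int_T^\tau\omega\,dt/t\to0$ in probability.

This controls the term containing $\xi$ in (7.4). The term $V$ and the martingale in (7.4) also tend to zero uniformly on $[T,\tau]$, in probability. Up to time $T'\wedge\tau$, the remaining drift has total variation at most
$$KL^{-1/2}\int_T^{T'}(T/t)^{b-1}\log^Mt\,\frac{dt}t.$$
For $b>1$ this tends to zero with $T'=\infty$. For $b=1$ it tends to zero with $T'=\exp(L^\nu)$ and $\nu=1/(4M+4)$.

In both cases, with probability tending to $1$, we have $|U_t-U_T|\le1/2$ up to $T'\wedge\tau$, so no exit occurs before $T'$. This proves (2). If $b>1$, the same bounds show that each term of (7.4) converges on $\{\tau=\infty\}$. Hence $U_t$ converges there, which proves (1). ∎

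## 8. Escape of a Vector Parameter in the Case $b>1/2$

Again $f^*(x)=-x$. We fix $d\ge2$ and $b=\beta C_\alpha>1/2$.

**Proposition 8.1.** For the model of Lemma 8.2, let $X_{t_0}\sim\mu$. There are deterministic initial values $\theta_{t_0}$ for which the probability that $|\theta_t|/t^b$ has a limit in $(0,\infty)$ tends to $1$ as $t_0\to\infty$.

### 8.1. Construction of the model

Since $4b>1+2b$, we can choose $0<a<b$ and $p_2<p_1<4$ with
$$ap_2>1+2b.$$
This is where $b>1/2$ is used. Then $p_3=p_2-1/a$ exceeds $2$, and we choose $B$ with $b<B<p_3b/2$.

Write $\theta^{(1)}$ for the first coordinate of $\theta$, and set
$$r=|\theta|,\qquad v=\frac1{1-\theta^{(1)}/r}\in[\tfrac12,\infty],\qquad P(x)=\frac1{\mu((x,\infty))}.$$
Under $\mu$, the variable $P$ has density $y^{-2}$ on $(1,\infty)$. The function $v$ depends only on the direction of $\theta$, and
$$\nabla r\cdot\nabla v=0,\qquad |\nabla v|^2=\frac{v^2(2v-1)}{r^2},\qquad |\nabla^jv|\le Kv^{j+1}r^{-j}. \tag{8.1}$$

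We need a smooth minimum. Let $\varphi$ be smooth, with $\varphi(y)=y$ on $[0,1/2]$, $\varphi=1$ on $[2,\infty)$ and $0\le\varphi'\le1$. Put $\mathsf m(u,w)=w\varphi(u/w)$, with $\mathsf m(u,\infty)=u$. Then:

- $\mathsf m=u$ when $u\le w/2$, and $\mathsf m=w$ when $u\ge2w$;
- $\mathsf m\asymp\min(u,w)$ and $0\le\partial_u\mathsf m\le1$;
- every derivative of $\mathsf m$ in $(\log u,\log w)$ is $O(\mathsf m)$.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Define
$$\begin{aligned}
g_1&=\mathsf m\big((2+r^2)^{p_1/2},P^{ap_1}\big),\\
g_2&=\mathsf m\big(r^{p_2},P^{ap_2}\big)\,\big(1+\psi(B\log P-v)\big),\\
g_3&=\mathsf m\big(r^{p_3},e^{2v}\big)-\mathsf m\big(\tfrac{1+\beta}2r^2,e^{2v}\big).
\end{aligned}$$
The term $g_3$ pushes outward until $r$ is of order $e^v$. The term $g_2$ lets large data values increase $v$. The term $g_1$ makes the objective convex.

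To make $\bar\Sigma$ nondegenerate, take nonzero $u_1,\dots,u_d\in C_c^\infty(\mathbb R)$ with disjoint supports. Let $g_0=\eta(1-\chi(r))\,\theta\cdot\mathscr Lu(x)$, where $u=(u_1,\dots,u_d)$. The loss is
$$g=\tfrac12r^2+g_0+g_1+\chi(r/R_0)(g_2+g_3). \tag{8.2}$$

**Lemma 8.2.** For large $R_0$ and small $\eta>0$, the model $f=-x+\sqrt{2g}$ is smooth. It satisfies Assumptions 2.2 and 2.3, with $C_{\bar g}=1$ and $\theta^*=0$. If $C_\alpha>1/2$, then $\bar\Sigma\succ0$.

*Proof.* *Outward drift.* The terms $g_1$ and $g_2$ are nonnegative and nondecreasing along rays. For $r\ge R_0$ we have $g_3\ge0$ and $\partial_rg_3\ge-(1+\beta)r$. Since $\chi'\ge0$, Assumption 2.3 holds with $R=2$.

*Growth.* For small $\eta$, the function $g$ is bounded below by a positive constant. Put $\Lambda=1+\log P+\log(1+r)$. The terms $g_2$ and $g_3$ depend on $v$ only where $v\le K\Lambda$. In particular, $g$ is smooth across the ray $v=\infty$. For $r\ge R_0$ and $j\le3$, (8.1) gives
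$$|\nabla^jg_2|\le K\Lambda^Kr^{-j}\min(r^{p_2},P^{ap_2}),\qquad |\nabla^jg_3|\le K(\log r)^Kr^{-j}\min(r^{p_3},e^{2v}). \tag{8.3}$$
Both minima are at most $Kg$, with $K$ now depending on $R_0$. Hence $|\nabla^jg|\le K\Lambda^K(1+r)^{-j}g$ everywhere. As $g\le K\Lambda(1+r)^{p_1}$, the residual $h=\sqrt{2g}$ satisfies
$$|\nabla^jh|\le K\Lambda^K(1+r)^{p_1/2-j}. \tag{8.4}$$
We have $p_1<4$ and $\log P\le K(1+x^2)$, so Young's inequality gives the growth bounds in Assumption 2.2. The $x$-derivatives have polynomial growth because $(\log P)'$ does.

*Convexity.* For $m>1$ and $s\ge2$, homogeneity gives
$$\int_1^\infty\mathsf m(s,y^m)\,\frac{dy}{y^2}=c_ms^{1-1/m}-\frac1{m-1},\qquad c_m>0.$$
Up to an additive constant, $\bar g_1$ therefore equals $c(2+r^2)^{(p_1-1/a)/2}$. Consequently
$$\nabla^2\bar g_1\succeq c(1+r)^{p_1-1/a-2}I.$$
Integrating (8.3) against $\mu$ bounds the Hessian of $\chi(r/R_0)(\bar g_2+g_3)$ by $Kr^{p_3-2}(\log r)^K\mathbf 1_{\{r\ge R_0\}}$, with $K$ independent of $R_0$. Since $p_3<p_1-1/a$ and $\bar g_0=0$, we get $\nabla^2\bar g\succeq I$ for large $R_0$. The function $\bar g$ is radial near the origin, so $\theta^*=0$.

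*Nondegeneracy.* We have $\nabla g(x,0)=\eta\mathscr Lu$, and hence $\phi_i^*=\eta(\mathscr Lu_i/h(\cdot,0)+u_i')$. If $\phi_i^*$ vanished identically, the compactly supported function $u_i'$ would solve a homogeneous linear first-order equation, and so would be zero. Thus the $\phi_i^*$ are nonzero with disjoint supports, which gives $\bar\Sigma\succ0$. ∎

### 8.2. Proof of Proposition 8.1

Choose $\varepsilon>0$ so small that
$$a(1+\varepsilon)<b<B(1-\varepsilon),\qquad B(1+2\varepsilon)<p_3b/2,\qquad ap_2(1-\varepsilon)>1+2b.$$
Let $z_0=1+\frac12\log(1+\beta)$ and $P_t=P(X_t)$. Start at a point with $r=t_0^b$ and $v=b\log t_0+z_0+2$. Let $\tau$ be the first time at which one of the following inequalities fails:
$$|\log(r_t/t^b)|<1,\qquad b\log t+z_0<v_t<B(1+2\varepsilon)\log t,\qquad P_t<t^{1+\varepsilon}. \tag{8.5}$$
The constants below do not depend on $t_0$.

*Step 1: the dynamics before $\tau$.* For large $t_0$, each smooth minimum in (8.2) equals one of its arguments on the region (8.5). There,
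$$g=-\tfrac\beta2r^2+e^{2v}+P^{ap_2}\big(1+\psi(B\log P-v)\big)+P^{ap_1}.$$
By (8.1), up to time $\tau$,
$$\begin{aligned}
d\log r_t&=\frac bt\,dt+dN_t^1,\\
dv_t&=\alpha_t|\nabla v|^2\big[P_t^{ap_2}\psi'(B\log P_t-v_t)-2e^{2v_t}\big]dt+dN_t^2.
\end{aligned} \tag{8.6}$$
Here $N^1$ and $N^2$ start at zero and collect the noise and the Itô corrections. By (8.1), (8.4) and $p_1<4$, we have $dN^i=O(t^{-1})\,dW+O(t^{-2})\,dt$. The stopped processes therefore converge almost surely. With probability tending to $1$ as $t_0\to\infty$, both stay in $[-1/4,1/4]$ and the conclusions of Lemma 9.3 hold for all $t\ge t_0$. We show that $\tau=\infty$ on this event.

*Step 2: all exits but one are excluded.* The first condition in (8.5) persists by (8.6), and the last one persists by Lemma 9.3. Whenever $v_t\ge B(1+\varepsilon)\log t$, the term with $\psi'$ vanishes and the drift of $v$ is negative. Hence $v_t\le B(1+\varepsilon)\log t+1/2$, and the upper boundary for $v$ is not reached.

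*Step 3: the lower boundary.* Suppose that $z_t=v_t-b\log t$ equals $z_0$ at $\tau<\infty$. Let $\sigma$ be the last earlier time with $z_\sigma=z_0+2$, and put $\sigma'=\sigma+\sigma^{1-\varepsilon/3}$. On $[\sigma,\tau\wedge\sigma']$ we have $z\in[z_0,z_0+2]$, so $e^v\asymp r\asymp\sigma^b$. By (8.1) and (8.6),
$$dz_t\ge\Big[c\,\sigma^{-1-2b}P_t^{ap_2}\psi'(B\log P_t-v_t)-K\frac{\log^3\sigma}\sigma\Big]dt+dN_t^2.$$
The negative term integrates to $o(1)$, and the increment of $N^2$ is at least $-1/2$. So $z$ cannot fall by $2$ during this period, and $\tau>\sigma'$.

By Lemma 9.3, $P_t\ge\sigma^{1-\varepsilon}$ for at least one unit of time in $[\sigma,\sigma']$. At those times $\psi'=1$, because $B(1-\varepsilon)>b$. Thus, for large $t_0$,
$$z_{\sigma'}-z_\sigma\ge c\,\sigma^{ap_2(1-\varepsilon)-1-2b}-1>0.$$
This contradicts $z_{\sigma'}\le z_0+2$. Hence $\tau=\infty$, and $\log(r_t/t^b)=N^1_t$ converges. ∎

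## 9. Auxiliary Results and Preliminaries

### 9.1. Proofs of auxiliary results

By Assumption 2.1, Itô's formula and the BDG inequality, $\sup_{s\le u\le s+1}|X_u|$ is bounded in every $L^p$, uniformly in $s\ge t_0$.

**Lemma 9.1.** Under Assumptions 2.1–2.3 with $b>0$, equation (1.2) has a unique global solution, and $\sup_{t\ge t_0}t^{-b}\langle\theta_t\rangle$ has moments of all orders.

*Proof.* The coefficients are locally Lipschitz. For an integer $m\ge1$, Assumptions 2.2 and 2.3 bound the drift of $\langle\theta_t\rangle^{2m}$ by
$$\Big(\frac{2mb}t+\frac{K_1}{t^2}\Big)\langle\theta_t\rangle^{2m}+\frac Kt(1+|X_t|)^K.$$
So $Z_t=e^{K_1/t}t^{-2mb}\langle\theta_t\rangle^{2m}$ has drift at most $Kt^{-1-2mb}(1+|X_t|)^K$. The expectation of this bound is integrable in time. Stopping when $Z$ reaches $y$ gives $\mathbb P(\sup_tZ_t>y)\le K_m/y$. This excludes explosion and, since $m$ is arbitrary, proves the claim. ∎

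Let $\pi\propto\exp(2\int f^*)$ be the density of $\mu$. The next estimate is of a classical kind; see [Kut04].

**Lemma 9.2.** Let Assumption 2.1 hold, and let $\ell^y$ be the occupation density of $X$ over $[s,s+T]$. For every compact interval $J$ and every $p$, uniformly in $s\ge t_0$ and $T\ge1$,
$$\Big\|\sup_{y\in J}|\ell^y-T\pi(y)|\Big\|_p\le K\sqrt T.$$

*Proof.* Define $u_y$ by $u_y(0)=0$ and
$$u_y'(x)=\frac{2\pi(y)}{\pi(x)}\big(\mathbf 1_{\{x>y\}}-\mu((-\infty,x])\big).$$
Then $\mathscr Lu_y=\delta_y-\pi(y)$. By the tail bound in Section 9.2, for $y<z$ in $J$,
$$|u_y'|\le K,\qquad |u_y'-u_z'|\le K\big(|y-z|+\mathbf 1_{(y,z]}\big).$$
The Itô–Tanaka formula gives
$$\ell^y-T\pi(y)=u_y(X_{s+T})-u_y(X_s)-M^y,\qquad M^y=\int_s^{s+T}u_y'(X)\,dW.$$
The boundary terms are at most $K(|X_s|+|X_{s+T}|)$, and $\|M^y\|_p\le K\sqrt T$. In particular $\|\ell^y\|_p\le KT$. The occupation formula and the BDG inequality then yield $\|M^y-M^z\|_p\le K\sqrt{T|y-z|}$. For $p>2$, Kolmogorov's continuity estimate gives $\|\sup_{y\in J}|M^y|\|_p\le K\sqrt T$. ∎

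**Lemma 9.3.** Let $X$ be stationary with $f^*(x)=-x$, let $P$ be as in Section 8, and let $0<\varepsilon<1$. Almost surely, for all large $t$,
$$P(X_t)<t^{1+\varepsilon},\qquad \int_t^{t+t^{1-\varepsilon/3}}\mathbf 1_{\{P(X_s)\ge t^{1-\varepsilon}\}}\,ds\ge1.$$

*Proof.* Represent $X_t$ as $e^{-t}\mathsf B(e^{2t})/\sqrt2$ for a Brownian motion $\mathsf B$. The law of the iterated logarithm gives $\limsup X_t^2/\log t=1$. Since $\log P(x)\le x^2+K\log(2+|x|)$, the first assertion follows.

For the second, put $T_j=\frac12\,2^{j(1-\varepsilon/3)}$ and $E_j=\{P\ge2^{(j+1)(1-\varepsilon)}\}$. The time spent in $E_j$ during an interval of length $T_j$ has mean $m_j=T_j\mu(E_j)\asymp2^{2j\varepsilon/3}$. Its variance is at most $2m_j$, because the OU semigroup has spectral gap $1$. For large $j$, Chebyshev's inequality shows that this time is less than $1$ with probability at most $8/m_j$.

For $t\in[2^j,2^{j+1}]$, the interval $[t,t+t^{1-\varepsilon/3}]$ contains one of $O(2^{j\varepsilon/3})$ fixed grid intervals of length $T_j$. The total failure probability is $O(2^{-j\varepsilon/3})$, and the Borel–Cantelli lemma applies. ∎

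### 9.2. Preliminaries

**Poisson equation.** For a continuous, $\mu$-centered function $F$ of polynomial growth, we solve $\mathscr Lu=F$ by
$$u(0)=0,\qquad u'(x)=\frac2{\pi(x)}\int_{-\infty}^xF\,d\mu=-\frac2{\pi(x)}\int_x^\infty F\,d\mu.$$
Assumption 2.1 gives $\pi(x+s)\le Ke^{-s}\pi(x)$ for $x,s\ge0$, and the symmetric bound on the negative half-line. Hence $|F|\le M(1+|x|^k)$ implies $|u'|\le K_kM(1+|x|^k)$, for every $k\ge0$. Derivatives in $\theta$ commute with this formula. Under Assumption 2.2, $\Psi$ is therefore $C^2$, and its derivatives up to order two have polynomial growth.

**Malliavin calculus.** Let $D$ be the Malliavin derivative with respect to $W$, with the initial values held fixed. Then $X_s\in\mathbb D^{1,p}$ for every $p$, and
$$0\le D_uX_s=\exp\Big(\int_u^sf^*_x(X_w)\,dw\Big)\le e^{-C^*(s-u)},\qquad t_0\le u\le s. \tag{9.1}$$
For Lipschitz drifts this is [Nu06, Theorem 2.2.1]. In general, continue $f^*$ affinely outside $[-j,j]$ and let $j\to\infty$. The derivatives remain bounded by $1$, and $D$ is closed.

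We also use the following form of Stein's method [NPR10, Lemma 3.3]. Let $\bar\Sigma\succ0$, and let $\varphi$ be smooth and 1-Lipschitz. Then the equation
$$\operatorname{tr}(\bar\Sigma\,\nabla^2U)-y\cdot\nabla U=\varphi(y)-\mathbb E\varphi(N)$$
has a $C^2$ solution whose Hessian is bounded by a constant depending only on $\bar\Sigma$. Evaluate this equation at the vector $G$ of Section 3, and use the duality between $D$ and the Itô integral. The result is
$$d_W(G,N)\le K\sum_{i,j}\mathbb E\big|\bar\Sigma_{ij}-\langle DG_i,k_j\phi_j^*(X)\rangle_{L^2[t_0,t]}\big|. \tag{9.2}$$
If $\bar\Sigma$ is singular, the identity
$$y^\top\bar\Sigma y=\int_0^t\!\!\int\Big(\sum_iy_ik_i(s)\phi_i^*\Big)^2d\mu\,ds$$
shows that the integrand of $G$ lies in the range of $\bar\Sigma$. The same argument on that subspace gives (9.2).
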